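# Sign Recovery by the Generalized Elastic Net: a Universal Gaussian Formula and a Sharp Comparison with the Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Elastic Net (gEN) of Zhu, Adjakossa, Lévy-Leduc and Ternès selects variables in linear models with correlated Gaussian predictors. Its sign consistency is known under restrictive sufficient conditions. We determine its probability of sign recovery. This probability equals an explicit Gaussian probability, up to an error that depends only on the number $p$ of predictors and an effective sample size $N$. No condition is placed on the spectrum of the covariance, the signal, the number $q$ of active variables or the tuning parameters. We deduce a necessary and sufficient condition for sign consistency in the range $\log p=o(\sqrt N)$, and the exponent $1/2$ cannot be increased. We then show that the ridge term is worth at most $q$ additional observations to the Lasso, and that this bound is sharp. For standardized predictors it brings no gain in consistency unless all inactive variables are asymptotically linear combinations of the active ones.

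**Key words:** Lasso; Elastic Net; Sign consistency; Irrepresentable Condition; Berry–Esseen bound.

## 1 Introduction

A basic aim of high-dimensional regression is to find which predictors act on a response, and in which direction. Consider the model

$$y=X\beta^\star+\epsilon,\tag{1}$$

where $X$ is $n\times p$, and $\epsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$, with $\sigma>0$. We assume throughout:

**(A1)** The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma$ positive definite.

The nonzero entries of $\beta^\star$ are the first $q$, where $1\le q<p$. Subscripts 1 and 2 denote the active and inactive blocks, and $s=\operatorname{sign}(\beta_1^\star)$. An estimator is *sign consistent* if its sign vector equals that of $\beta^\star$ with probability tending to one.

For the Lasso, this property is governed by the Irrepresentable Condition (IC) of Zhao and Yu [20], whose population form is $\|\Sigma_{21}\Sigma_{11}^{-1}s\|_\infty<1$. Under (A1), Wainwright [19] obtained necessary and sufficient sample sizes of order $q\log(p-q)$, whose constants match for $\Sigma=I_p$. Javanmard and Montanari [11] refined the sufficient conditions. The Elastic Net [22] adds the penalty $\eta\|\beta\|_2^2$, and Jia and Yu [12] studied its sign consistency for $p\gg n$. Hebiri and van de Geer [10] treated general quadratic penalties.

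Zhu, Adjakossa, Lévy-Leduc and Ternès [21] whiten the design before adding the ridge penalty. In the original coordinates, their generalized Elastic Net is

$$\widehat\beta=\operatorname*{Argmin}_{\beta\in\mathbb R^p}\left\{\|y-X\beta\|_2^2+\lambda\|\beta\|_1+\eta\,\beta'\Sigma\beta\right\},\qquad\lambda,\eta>0.\tag{2}$$

Their Theorem 2.2 gives sufficient conditions for sign consistency. These include a Generalized Irrepresentable Condition (GIC), bounds on three random eigenvalues, a penalty $\lambda$ of order at least $n$, and active coefficients of order at least $\sigma\sqrt q$.

We replace these conditions by a formula for

$$P_n(\lambda,\eta)=\mathbb P\big(\operatorname{sign}(\widehat\beta)=\operatorname{sign}(\beta^\star)\big),$$

with a universal error bound. The tuning parameters are deterministic. When $q<n$ we also allow $\eta=0$, which gives the Lasso.

The effective penalty and noise level in our formula come from the fixed-point equations of mean-field theory. See Bayati and Montanari [2] and Celentano, Montanari and Wei [3] for the Lasso, and Han and Xu [9] for ridge regression. Those works take $p$ proportional to $n$, impose spectral bounds on $\Sigma$, and describe quantities such as Lipschitz functionals of the estimator. They do not give the probability that all $p$ signs are correct. Bach [1] approximated sign-pattern probabilities of the Lasso by multivariate Berry–Esseen inequalities, whose error is polynomial in the dimension. Ke and Wang [13] found the Elastic Net inferior to the Lasso in Hamming error for certain block designs. To our knowledge, neither a formula for $P_n$ nor a comparison with the Lasso was available uniformly in $\Sigma$, $\beta^\star$ and $q/n$.

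Section 2 states the results, and Section 3 applies them and compares them with [21]. Section 4 discusses their scope. Section 5 contains the proofs.

## 2 Theoretical results

Put

$$w=\Sigma_{11}^{-1}s,\qquad a=(a_j)_{j>q}=\Sigma_{21}w,\qquad\Sigma_{2|1}=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}.$$

We start from an exact description of sign recovery, which adapts the conditioning argument of [19].

**Lemma 2.1.** *Let $\check\beta=(X_1'X_1+\eta\Sigma_{11})^{-1}(X_1'y-\lambda s/2)$ and $R=y-X_1\check\beta$. Let $h\sim\mathcal N(0,\Sigma_{2|1})$ be independent of $(X_1,\epsilon)$. Then*

$$P_n(\lambda,\eta)=\mathbb P\left(\operatorname{sign}(\check\beta)=s,\ \ \Big\|a+\frac{2\|R\|_2}{\lambda}h\Big\|_\infty\le1\right).$$

*Moreover, $R\ne0$ whenever $\operatorname{sign}(\check\beta)=s$. In particular, $P_n(\lambda,\eta)\le1/2$ if $\|a\|_\infty\ge1$.*

Let $m$ be the positive solution of $m=n-qm/(m+\eta)$, and define

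$$\kappa=\frac m{m+\eta},\qquad N=n-\kappa^2q,\qquad\mu=\frac\lambda{2m},$$

$$d=(1-\kappa)\beta_1^\star+\kappa\mu w,\qquad\omega^2=\frac{\sigma^2+d'\Sigma_{11}d}{N}.\tag{3}$$

We call $N$, $\mu$ and $\omega$ the effective sample size, penalty and noise level. For the Lasso, $\kappa=1$ and $m=N=n-q$. In general $\kappa q=n-m$ and $\kappa\le\min\{1,n/q,n/(n+\eta)\}$, so

$$1\ge\frac Nn\ge\max\left\{\frac{|n-q|}{\max(n,q)},\ \frac{\eta}{n+\eta}\right\}.\tag{4}$$

Let $G\in\mathbb R^p$ be a centered Gaussian vector whose active and inactive blocks are independent, with respective covariances

$$\omega^2\Sigma_{11}^{-1}+\frac{\mu^2}{N}ww'\qquad\text{and}\qquad\omega^2\Sigma_{2|1}.\tag{5}$$

Let $\gamma_j^2=\operatorname{Var}(G_j)$, and let $u_j=|\beta_j^\star|-\mu s_jw_j$ for $j\le q$. For real $x$, define

$$\mathcal K(x)=\big\{g\in\mathbb R^p:\ -s_jg_j\le u_j+x\gamma_j\ \ (j\le q),\quad|\mu a_j+g_j|\le\mu+x\gamma_j\ \ (j>q)\big\},$$

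and put $\Psi(x)=\mathbb P(G\in\mathcal K(x))$. This function involves only population quantities. The letters $C,c$ denote positive universal constants.

**Theorem 2.2.** *Assume (1) and (A1), and put $\Delta=(\log p)/\sqrt N$. For all values of $n,p,q,\Sigma,\beta^\star,\sigma,\lambda,\eta$,*

$$\big|P_n(\lambda,\eta)-\Psi(0)\big|\le C\Delta\log(2+1/\Delta).\tag{6}$$

*Moreover, for $1\le t\le cN$ and $x=C\sqrt{t(t+\log p)/N}$,*

$$\Psi(-x)-C\big(e^{-t}+N^{-1/2}\big)\le P_n(\lambda,\eta)\le\Psi(x)+C\big(e^{-t}+N^{-1/2}\big).\tag{7}$$

In asymptotic statements, all parameters may depend on $n$. Let

$$M_\star=\min\Big\{\min_{j\le q}\frac{u_j}{\gamma_j},\ \min_{j>q}\frac{\mu(1-|a_j|)}{\gamma_j}\Big\}.$$

**Corollary 2.3.**

*(i) If $\log p=o(\sqrt N)$, then gEN is sign consistent if and only if $\Psi(0)\to1$.*

*(ii) If $N,p\to\infty$ at arbitrary rates and $\liminf M_\star/\sqrt{2\log p}>1$, then gEN is sign consistent.*

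The next theorem bounds the benefit of the ridge term. In it, $P_{n+q}$ refers to the same $\Sigma,\beta^\star,\sigma$ with $n+q$ observations.

**Theorem 2.4.**

*(i) For all values of the parameters,*

$$1-P_{n+q}(2n\mu,0)\le2\big(1-P_n(\lambda,\eta)\big)+C\Delta\log(2+1/\Delta).$$

*(ii) Suppose that $\Sigma$ has unit diagonal, that $\liminf\max_j(\Sigma_{2|1})_{jj}>0$, and that $\log p=o(\sqrt N)$. If gEN is sign consistent, then $q<n$ eventually, and the Lasso with the same $n$ observations and penalty $2(n-q)\mu$ is sign consistent.*

The sample size $n+q$ in (i) is sharp, for every ratio $q/n$.

**Theorem 2.5.** *Fix $\rho\in(0,1)$ and sequences $p>q\to\infty$ with $\log p=o(\sqrt n)$. There are correlation matrices $\Sigma$ and vectors $\beta^\star$ such that, for $\sigma=1$:*

*(i) gEN is sign consistent with $n$ observations, for suitable $\lambda,\eta$;*

*(ii) $\sup_{\lambda>0}P_{n'}(\lambda,0)\to0$ for $n'=q+\lfloor(1-\rho)n\rfloor$;*

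*(iii) if $q\ge16n$, then with probability tending to one, no choice of tuning parameters makes the Lasso or the ordinary Elastic Net recover the signs from $n$ observations.*

## 3 Examples

### 3.1 Discussion on the assumptions of Theorem 2.2

**The setting of [21] is covered.** We read the growth condition in [21] as $pe^{-n^\delta}\to0$ for all $\delta>0$, which is how its proof uses it. By (4), this gives $\log p=o(\sqrt N)$ unless $q/n\to1$ and $\eta/n\to0$ along a subsequence.

For a correlation matrix $\Sigma$, that case is excluded by assumption (20) of [21], which bounds the spectrum of $(X_1'X_1+\eta\Sigma_{11})/n$ from below. Indeed, for small $\rho>0$, at most $\rho q$ eigenvalues of $\Sigma_{11}$ exceed $1/\rho$. By the Marchenko–Pastur law, the whitened Gram matrix has at least $2\rho q$ eigenvalues below $C\rho^2$. Intersecting the two low eigenspaces gives an eigenvalue at most $C\rho+o(1)$.

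**Signal strength.** Suppose that $\Sigma$ has unit diagonal and $\|a\|_\infty\le1-\alpha$ for a fixed $\alpha>0$. Suppose also that $\|w\|_\infty$ and $\max_j(\Sigma_{11}^{-1})_{jj}$ are bounded, and that $(\eta/n)^2\beta^{\star\prime}\Sigma\beta^\star\le\sigma^2$.

Take $\mu=K\sigma\sqrt{\log p/n}$ and $n\ge K'q\log p$, with constants $K$ and then $K'$ large. Then $N\ge m\ge n/2$ and $d'\Sigma_{11}d\le9\sigma^2$, so $\omega^2\le20\sigma^2/n$. For $p\to\infty$, Corollary 2.3(ii) gives sign consistency as soon as

$$\min_{j\le q}|\beta_j^\star|\ge K'\sigma\sqrt{\frac{\log p}{n}}.$$

Condition (15) of [21] asks for order $\sigma\sqrt q$ instead.

**The exponent $1/2$ is optimal.** Take $\Sigma=I_p$, $q=\sigma=1$, $\eta=0$ and $\sqrt n\ll\log p\ll n$. Let $\beta_1^\star$ be so large that the active constraint holds with probability tending to one, both in Lemma 2.1 and in $\Psi(0)$.

If $M$ is the median of $\|h\|_\infty$, then $\|h\|_\infty/M=1+O_P(1/\log p)$. Choose $\mu\to0$ with $\mu/\omega=(1+\rho_n)M$, where $1/\log p\ll\rho_n\ll n^{-1/2}$. Then $\Psi(0)\to1$.

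On the other hand, $\|R\|_2^2=\chi^2_{n-1}+\lambda^2/(4\chi_n^2)$ with independent chi-square variables. Thus $\sqrt n\,(\|R\|_2^2/(m\omega)^2-1)$ tends in law to $\mathcal N(0,2)$, and Lemma 2.1 gives $P_n\to1/2$. By continuity, the same holds for sufficiently small $\eta>0$.

### 3.2 Comparison with GIC on the block design

In the design of [21], the variances are 1 and $\beta_1^\star=b\mathbf 1$ with $b>0$. The correlations are $\alpha_1$ within the active block, $\alpha_3$ within the inactive block, and $\alpha_2$ between them. With $\ell=1+(q-1)\alpha_1$,

$$w=\mathbf 1/\ell,\qquad a_j=q\alpha_2/\ell,\qquad N\omega^2=\sigma^2+q\ell\big((1-\kappa)b+\kappa\mu/\ell\big)^2.$$

**A sharp boundary.** Fix $\alpha_1,\alpha_3\in[0,1)$, and let $q,p-q\to\infty$ with $\log p=o(\sqrt N)$. Assume $\mu\le b\ell$, since otherwise $\Psi(0)\le1/2$. Put

$$\mathcal R=\min\left\{\frac{(b-\mu/\ell)\sqrt{1-\alpha_1}}{\omega\sqrt{2\log q}},\ \frac{\mu(1-q|\alpha_2|/\ell)}{\omega\sqrt{2(1-\alpha_3)\log(p-q)}}\right\}.$$

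Then $P_n\to1$ if $\liminf\mathcal R>1$, and $P_n\to0$ if $\limsup\mathcal R<1$.

Indeed, each block of $G/\omega$ consists of independent Gaussians plus a common $O_P(1)$ shift. Their variances are $(1-\alpha_1)^{-1}$ in the first block and $1-\alpha_3$ in the second. The claim follows from (6) and the first-order asymptotics of Gaussian maxima.

**GIC does not remove the need for IC.** The simulations in [21] use $(\alpha_1,\alpha_2,\alpha_3)=(0.3,0.5,0.7)$ and $q=5$ or $10$. These give $a_j=25/22$ or $50/37$, so recovery requires $h_j<0$ for all $j$. The $h_j$ are equicorrelated with correlation below $1/2$. At correlation $1/2$ this orthant has probability $1/(p-q+1)$. Slepian's inequality therefore gives

$$P_n(\lambda,\eta)\le\frac1{p-q+1}\qquad\text{for all }n,b,\lambda,\eta.\tag{8}$$

Yet [21] reports that GIC holds for this design. Its displays (12) and (23) contain $s+\frac{2\eta}\lambda\beta_1^\star$, whereas its lemma and proof use $s+\frac{2\eta}\lambda\Sigma_{11}\beta_1^\star$. The theorem of [21] must be read with the second expression.

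To see this, fix $p$ and $q=5$. Take $\lambda/n$ to be a large constant, set $2\eta b/\lambda=5/6$, and then take $b$ large. The printed GIC expression tends to $\frac{25}{22}\cdot\frac{11}6-\frac52\cdot\frac56=0$. Conditions (15)–(21) of [21] hold as well, by exponential concentration of $X'X/n$. Nevertheless (8) rules out consistency.

## 4 Discussion

To the accuracy of Theorem 2.2, gEN faces the same constraints $\mathcal K(0)$ as a Lasso with the same effective penalty. Its ridge term raises the effective sample size from $n-q$ towards $n$, and its shrinkage bias adds to the effective noise. Theorems 2.4 and 2.5 quantify the net effect. In particular, there are designs on which gEN succeeds while both the Lasso and the Elastic Net fail, even with $q$ much larger than $n$.

Our results use a Gaussian design with known $\Sigma$ and deterministic tuning, as does the theorem of [21]. The approximation is uninformative when $N$ stays bounded. We do not know whether the factor $\log(2+1/\Delta)$ in (6) is needed.

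## 5 Proofs

### 5.1 Proof of Lemma 2.1

The minimizer in (2) is unique for $\eta>0$, and almost surely unique for $\eta=0$ [17]. It is characterized by

$$X'(y-X\widehat\beta)-\eta\Sigma\widehat\beta\in\tfrac\lambda2\,\partial\|\widehat\beta\|_1.$$

The vector $\check\beta$ is the unique solution of

$$X_1'R-\eta\Sigma_{11}\check\beta=\lambda s/2.\tag{9}$$

So the signs are correct exactly when $\operatorname{sign}(\check\beta)=s$ and $\|X_2'R-\eta\Sigma_{21}\check\beta\|_\infty\le\lambda/2$.

Write $X_2=X_1\Sigma_{11}^{-1}\Sigma_{12}+E$, where $E$ has independent $\mathcal N(0,\Sigma_{2|1})$ rows and is independent of $(X_1,\epsilon)$. By (9),

$$X_2'R-\eta\Sigma_{21}\check\beta=\lambda a/2+E'R.$$

Given $(X_1,\epsilon)$, the vector $E'R$ has the law of $\|R\|_2h$. This proves the formula.

If $\operatorname{sign}(\check\beta)=s$, then (9) gives $\check\beta'X_1'R>0$, so $R\neq0$. If moreover $|a_j|\ge1$, recovery forces $a_jh_j<0$, which has probability $1/2$. ∎

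### 5.2 Resolvent estimates

In Sections 5.2 and 5.3 we assume $\eta>0$, $N\ge C$ and $1\le t\le cN$, and we put $\delta=\sqrt{t/N}$. The notation $\xi=\mathcal O(b)$ means $\mathbb P(|\xi|>Cb)\le Ce^{-t}$. We take $c$ so small that each of the finitely many $\mathcal O(\delta)$ terms below is at most $1/2$ in absolute value outside its exceptional event.

Let $k=q-1$, and let $Y$ be an $n\times k$ standard Gaussian matrix. We use four known facts.

- **(F1)** For independent centered $\xi_i$ with subexponential norms at most $C$, we have $\sum b_i\xi_i=\mathcal O(\sqrt t\|b\|_2+t\|b\|_\infty)$ [18].
- **(F2)** For every $t\ge1$, a 1-Lipschitz function of a uniform unit vector of $\mathbb R^k$ equals its mean plus $\mathcal O(\min\{1,\sqrt{t/k}\})$ [18].
- **(F3)** With probability at least $1-2e^{-t}$, the nonzero singular values of $Y$ lie within $\sqrt{\min(n,k)}+\sqrt{2t}$ of $\sqrt{\max(n,k)}$ [6].
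- **(F4)** If $n,k\ge2$ and $l=|n-k|+1$, the pseudoinverse satisfies $\mathbb P\big(\|Y^+\|\ge xe\sqrt{\max(n,k)}/l\big)\le x^{-l}$ for $x\ge1$. See [4] and [8, Proposition A.3].

Set $\tilde m=(1-\kappa)q$, $L=\eta+m+\tilde m$ and $\varpi=m/N$. The equation defining $m$ gives

$$\tilde m=m+q-n,\quad(\eta+m)\tilde m=\eta q,\quad N=m+\kappa\tilde m=\kappa L,\quad\varpi=\frac{m+\eta}L\le1,\tag{10}$$

$$L^2=(n-q)^2+2\eta(n+q)+\eta^2.\tag{11}$$

Define

$$Q=\eta(YY'+\eta I)^{-1},\qquad S_j=\operatorname{tr}Q^j,\qquad H=S_1-S_2,\qquad H_0=k\eta\kappa^2/N.$$

**Lemma 5.1.** *We have*

$$\|Q\|=\mathcal O(\varpi),\quad S_1=m+\mathcal O(\sqrt t\,\varpi),\quad S_2=\frac{m^2}N\big(1+\mathcal O(\delta)\big),\quad H=H_0\big(1+\mathcal O(\delta)\big).$$

*If $k\ge n/16$, then also $\|Q(I-Q)\|=\mathcal O(H_0/N)$.*

*Proof.* For $k=0$ we have $Q=I$ and the claims are immediate, so let $k\ge1$. Write $|\cdot|_r$ for the $L^r$ norm, with $r$ even and $2\le r\le cN$. Moment bounds turn into $\mathcal O$ bounds by Markov's inequality with $r\in[t,t+2]$.

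*Step 1: operator norms.* We claim that $\big|\|Q\|\big|_r\le C\varpi$. This is clear if $\varpi\ge1/4$. Otherwise $q-n=L-\eta-2m\ge L/2$, and $\|Q\|\le\eta\|Y^+\|^2$. Then (F4) and (10) give

$$\big|\|Q\|\big|_r\le C\eta q/L^2=C(\eta+m)\tilde m/L^2\le C\varpi.$$

Now let $k\ge n/16$. The nonzero eigenvalues of $Q(I-Q)/\eta$ are

$$\frac{x}{(x+\eta)^2}\le\min\Big\{\frac1x,\ \frac1\eta,\ \frac x{\eta^2}\Big\},$$

where $x$ runs over the nonzero eigenvalues of $YY'$. One of the three terms in (11) is at least $L^2/3$. Use the corresponding bound in the minimum, with (F4) in the first case and (F3) in the third. This yields $\|Q(I-Q)\|=\mathcal O(\eta(n+q)/L^2)$. Since $H_0/N=\eta k/L^2$, the last claim of the lemma follows.

*Step 2: integration by parts.* We use the classical method of resolvent identities [15]. Put

$$\tilde S=S_1+k-n=\operatorname{tr}\eta(Y'Y+\eta I)^{-1},\qquad J=S_2-S_3,\qquad\Lambda=\eta+S_1+\tilde S.$$

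The eigenvalues of $Q$ that are smaller than 1 have sum at most $\min(S_1,\tilde S)$. Hence

$$0\le H\le\min(S_1,\tilde S),\qquad0\le J\le\min\{H,\ S_2,\ \tilde S^2,\ \|Q\|S_1\}.$$

Let $F_j=Q^jY$ and $A_j=\langle Y,F_j\rangle-\operatorname{div}F_j$. From $QYY'=\eta(I-Q)$ and $\mathrm dQ=-\eta^{-1}Q(\mathrm dY\,Y'+Y\,\mathrm dY')Q$ we get, with $S_0=n$,

$$\langle Y,F_j\rangle=\eta(S_{j-1}-S_j),\qquad\langle F_j,\nabla S_i\rangle=-2i(S_{i+j}-S_{i+j+1}),$$

$$\operatorname{div}F_j=kS_j-\sum_{i=1}^jS_i(S_{j-i}-S_{j+1-i})-j(S_j-S_{j+1}).$$

Consequently

$$A_1=\eta k-(\eta+S_1)\tilde S+H,\qquad A_2=S_1(\eta+S_1)-\Lambda S_2+2J=\Lambda H-S_1\tilde S+2J.\tag{12}$$

Let $\Theta$ be one of the bounded smooth functions $S_1,\tilde S,S_2,H$, and let $\Theta_0$ be a constant. Suppose that

$$\pm A_j=\Gamma(\Theta-\Theta_0)+\mathcal E,\qquad\Gamma\ge\Gamma_0>0,\qquad|\langle F_j,\nabla\Theta\rangle|\le\mathcal V,$$

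with $\Gamma_0$ deterministic. Apply the Gaussian identity $\mathbb E[A_jf]=\mathbb E\langle F_j,\nabla f\rangle$ to $f=(\Theta-\Theta_0)^{r-1}$. By Hölder's inequality, $\phi=|\Theta-\Theta_0|_r$ satisfies $\Gamma_0\phi^2\le|\mathcal E|_r\phi+r|\mathcal V|_{r/2}$. Thus

$$\phi\le|\mathcal E|_r/\Gamma_0+\sqrt{r|\mathcal V|_{r/2}/\Gamma_0}.\tag{13}$$

*Step 3: the trace $S_1$.* Put $D=S_1-m$, so that $\tilde S=\tilde m-1+D$. By (10) and (12),

$$-A_1=(L+D)D-S_1-H.$$

Here $L+D=\eta+\tilde m+S_1=\eta+m+\tilde S+1\ge L/2$. With $\mathcal V=2J\le2\|Q\|S_1$, inequality (13) gives

$$\phi\le4(m+\phi)/L+C\sqrt{r\varpi(m+\phi)/L}.$$

Since $m/L\le\varpi$ and $r\le cL$, it follows that $|D|_r\le C\sqrt r\,\varpi$.

*Step 4: the trace $\tilde S$.* Let $\tilde S_0=(1-\kappa)k$. We claim that

$$|\tilde S-\tilde S_0|_r\le C\tilde S_0\sqrt{r/N}.$$

If $\tilde m\ge m/2$, then $\tilde S_0\ge N/4$. Since $\tilde S-\tilde S_0=D-\kappa$, Step 3 suffices in this case. Otherwise $S_1\ge n-q=m-\tilde m\ge N/3$, and we write

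$$-A_1=(\eta+S_1)(\tilde S-\tilde S_0)+\tilde S_0D-H.$$

Use (13) with $\Gamma_0=N/3$, $H\le\tilde S$ and $\mathcal V=2\tilde S^2$. It gives $\phi\le C\sqrt{r/N}(\tilde S_0+\phi)$, which proves the claim.

*Step 5: the traces $S_2$ and $H$.* Let $(\Theta,\Theta_0,\Pi)$ be either of

$$\big(S_2,\ m(m+\eta)/L,\ S_1(\eta+S_1)\big),\qquad\big(H,\ m\tilde S_0/L,\ S_1\tilde S\big).$$

The two values of $\Theta_0$ are $m^2/N$ and $H_0$. Steps 3 and 4, with exponent $2r$, give $|\Pi-L\Theta_0|_r\le CL\Theta_0\sqrt{r/N}$. Also $\Lambda=L-1+2D$.

Take $\Gamma=\max(\Lambda,L/2)$. On the event $\Lambda<L/2$ we have $D\le-L/5$. Since $S_1,\tilde S\ge0$, this forces $m,\tilde S_0\ge L/5$. Hence $\Theta_0\ge L/25$, while $\Theta\le S_1\le L$. Therefore, on and off this event,

$$|(\Gamma-\Lambda)(\Theta-\Theta_0)|\le C|D|\Theta_0.$$

By (12), the decomposition of Step 2 holds with $j=2$, $\Gamma_0=L/2$ and

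$$\mathcal E=\Lambda\Theta_0-\Pi\mp2J+(\Lambda-\Gamma)(\Theta-\Theta_0),\qquad|\mathcal E|_r\le CL\Theta_0\sqrt{r/N}+2(\Theta_0+\phi).$$

For $\Theta=S_2$ we may take $\mathcal V=4S_2^2$. For $\Theta=H$,

$$|\langle F_2,\nabla H\rangle|=2\big|\operatorname{tr}Q^3(I-Q)(I-2Q)\big|\le2H\min(S_1,\tilde S)=:\mathcal V,$$

and $\min(m,\tilde S_0)/L=H_0/\max(m,\tilde S_0)\le3H_0/N$.

In both cases $|\mathcal V|_{r/2}/L\le C(\Theta_0+\phi)^2/N$. So (13) gives $\phi\le C\sqrt{r/N}(\Theta_0+\phi)$, and hence $\phi\le C\Theta_0\sqrt{r/N}$. ∎

### 5.3 A Gaussian coupling

Since $s'd>0$, we can write $\Sigma_{11}^{1/2}d=T_0\mathbf e$ with $T_0>0$ and $\mathbf e$ a unit vector. Put

$$\tau^2=\sigma^2+T_0^2=N\omega^2,\qquad\nu^2=\omega^2+T_0^2/N\le2\omega^2.$$

Let $\Phi$ be the standard normal distribution function.

**Lemma 5.2.** *We have $\|R\|_2=m\omega(1+\mathcal O(\delta))$. On an enlarged probability space there are a real variable $\Xi^*$ and an independent standard Gaussian vector $g$ of $\mathbf e^\perp$ such that*

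$$\sup_x|\mathbb P(\Xi^*\le x)-\Phi(x)|\le C(e^{-t}+N^{-1/2}),\tag{14}$$

$$\frac{\check\beta}\kappa=\beta_1^\star-\mu w+\Sigma_{11}^{-1/2}(\nu\Xi^*\mathbf e+\omega g)+\mathrm{err},\qquad\max_{j\le q}\frac{|\mathrm{err}_j|}{\gamma_j}=\mathcal O\big(\delta\sqrt{t+\log p}\big).$$

*Proof. Step 1: reduction to scalars.* The matrix $Z=X_1\Sigma_{11}^{-1/2}$ is standard Gaussian. By (3) and (9),

$$(Z'Z+\eta I)\,\Sigma_{11}^{1/2}(\beta_1^\star-\check\beta)=(m+\eta)T_0\mathbf e-Z'\epsilon.$$

In an orthonormal basis starting with $\mathbf e$, write $Z=[z,Y]$. Write also $\Sigma_{11}^{1/2}(\beta_1^\star-\check\beta)=T\mathbf e-f$, with $f\in\mathbf e^\perp\simeq\mathbb R^k$. Solving by blocks gives

$$f=(Y'Y+\eta I)^{-1}Y'(\epsilon+Tz),\qquad R=Q(\epsilon+Tz),\qquad z'R+\eta T=(m+\eta)T_0.\tag{15}$$

In particular, $V=\|f\|_2$ satisfies $\eta V^2=(\epsilon+Tz)'Q(I-Q)(\epsilon+Tz)$.

Thus $T$, $R$ and $V$ are functions of $(Q,z,\epsilon)$. Multiplying $Y$ on the right by an orthogonal matrix preserves $Q$ and the law of $Y$, and rotates $f$. Hence $f=VU$, where $U$ is a uniform unit vector of $\mathbf e^\perp$, independent of $(Q,z,\epsilon)$. Since $\beta_1^\star-d=\kappa(\beta_1^\star-\mu w)$,

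$$\check\beta=\kappa(\beta_1^\star-\mu w)+\Sigma_{11}^{-1/2}\big((T_0-T)\mathbf e+VU\big).\tag{16}$$

*Step 2: the variables $T$ and $R$.* The vectors

$$v=(\epsilon+T_0z)/\tau,\qquad\bar v=(\sigma z-T_0\epsilon/\sigma)/\tau$$

are independent standard Gaussians, independent of $Q$. They satisfy $z=(T_0v+\sigma\bar v)/\tau$ and $\epsilon+Tz=\tau v+(T-T_0)z$. The last equation in (15) becomes

$$T_0-T=\frac{\nu\sqrt{NS_2}\;\Xi+T_0(S_1-m)}{\eta+z'Qz},\qquad\Xi=\frac{T_0(v'Qv-S_1)+\sigma\bar v'Qv}{\sqrt{(2T_0^2+\sigma^2)S_2}}.$$

Let $\pi_i$ be the eigenvalues of $Q$. Given $Q$, we have $\Xi=\sum\pi_i\xi_i/\sqrt{S_2}$, where the $\xi_i$ are independent and centered, with variance one and subexponential norm at most $C$. Lemma 5.1 gives $\|Q\|/\sqrt{S_2}=\mathcal O(N^{-1/2})$. By the Berry–Esseen theorem [7], $\Xi$ satisfies (14). By (F1), $\Xi=\mathcal O(\sqrt t)$.

Again by (F1) and Lemma 5.1, $z'Qz=m(1+\mathcal O(\delta))$, and both $\|Qv\|_2^2$ and $\|Qz\|_2^2$ equal $S_2(1+\mathcal O(\delta))$. It follows that

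$$T_0-T=\kappa\nu\big(\Xi+\mathcal O(\sqrt t\,\delta)\big)=\mathcal O(\tau\delta).\tag{17}$$

The triangle inequality, applied to $R=\tau Qv+(T-T_0)Qz$, gives the claim on $\|R\|_2$. If $k=0$, the lemma follows with $\Xi^*=\Xi$.

For $k\ge1$ we construct independent variables $\Xi^*$ and $\chi$, jointly independent of $U$, such that $\Xi^*$ has the law of $\Xi$, $\chi^2\sim\chi_k^2$, and

$$\Xi^*=\Xi+\mathcal O(\sqrt t\,\delta),\qquad V=\kappa\omega\big(\chi+\mathcal O(\delta\sqrt{k+t})\big).\tag{18}$$

Put $B=kQ(I-Q)/H$, which has trace $k$. Lemma 5.1 and (17) give

$$\frac V{\kappa\omega}=\big(1+\mathcal O(\delta)\big)\Big(\sqrt{v'Bv}+\mathcal O(\delta)\sqrt{z'Bz}\Big).\tag{19}$$

*Step 3: the case $k\ge n/16$.* Here $\|B\|=\mathcal O(k/N)$ by Lemma 5.1. By (F1), both quadratic forms in (19) equal $k(1+\mathcal O(\delta))$. Since $k\ge N/16$, so does an independent variable $\chi^2\sim\chi^2_k$. Thus (18) holds with $\Xi^*=\Xi$.

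*Step 4: the case $1\le k<n/16$.* Work in an eigenbasis of $Q$, with $\pi_i<1$ for $i\le k$ and $\pi_i=1$ for $i>k$. Write $(v_1,\dots,v_k)=\sqrt{W_0}\,\theta$ with $\|\theta\|_2=1$, and put $W_1=\sum_{i>k}v_i^2$. Given $Q$, the variables $W_0\sim\chi_k^2$, $W_1\sim\chi^2_{n-k}$ and $\theta$ are independent, and $\theta$ is uniform.

The logarithm of $x/(x+\eta)^2$ is 1-Lipschitz in $\log x$. By (F3), the nonzero eigenvalues $B_i$ of $B$ therefore satisfy $\max_i|B_i-1|=\mathcal O(\sqrt{(k+t)/n})$. Their mean is 1, so (F2) gives $\sum(B_i-1)\theta_i^2=\mathcal O(\delta)$. Thus $v'Bv=W_0(1+\mathcal O(\delta))$. Since $W_0$ and $z'Bz$ are $\mathcal O(k+t)$, (19) gives the second part of (18) with $\sqrt{W_0}$ in place of $\chi$.

It remains to remove the dependence between $W_0$ and $\Xi$. Let $\bar\pi\in(0,1)$ be the mean of $\pi_1,\dots,\pi_k$. Gamma laws are self-decomposable [16]. So, given $Q$, we may write $W_1=\bar\pi W_2+W'$, where $W_2\sim\chi^2_{n-k}$ and $W'$ are independent. We generate this pair from $(Q,W_1)$ and fresh randomness. With a fresh $W_4\sim\chi_n^2$, put

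$$W_3=W_0+W_2,\qquad\chi^2=W_4W_0/W_3.$$

The beta variable $W_0/W_3$ is independent of $W_3\sim\chi_n^2$. Hence $\chi^2\sim\chi_k^2$, and $\chi$ is independent of $(Q,\theta,W_3,W')$. Moreover $\chi^2=W_0(1+\mathcal O(\delta))$, so the second part of (18) holds.

Next, write

$$v'Qv=\bar\pi W_3+W'+W_0\sum_{i\le k}(\pi_i-\bar\pi)\theta_i^2,\qquad\bar v'Qv=\|Qv\|_2\,\zeta,$$

where $\zeta$ is standard normal and independent of $Q$, $v$ and the added variables. Define $\Xi'$ from $\Xi$ by replacing $W_0$ with $k$ and $\|Qv\|_2$ with $\sqrt{S_2}$ in these two expressions. Then $\Xi'$ is a function of $(Q,\theta,W_3,W',\zeta)$, so it is independent of $\chi$.

By (F1) and (F2), the first replacement changes $v'Qv$ by

$$\mathcal O\big((\sqrt{kt}+t)\min\{1,\sqrt{t/k}\}\big)=\mathcal O(t).$$

The second changes $\bar v'Qv$ by $\sqrt{S_2}\,\mathcal O(\sqrt t\,\delta)$. Since $S_2\ge n-k\ge N/2$, we get $\Xi'=\Xi+\mathcal O(\sqrt t\,\delta)$.

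Finally, draw $\Xi^*$ from the conditional law of $\Xi$ given $\Xi'$, using fresh randomness. Then $(\Xi',\Xi^*)$ has the law of $(\Xi',\Xi)$, and $\Xi^*$ is independent of $\chi$. This proves (18).

*Step 5: conclusion.* Put $g=\chi U$, which is standard Gaussian on $\mathbf e^\perp$ and independent of $\Xi^*$. Row $j$ of $\Sigma_{11}^{-1/2}$ has norm at most $\gamma_j/\omega$. By (F2) at level $t+\log p$ and a union bound,

$$\max_{j\le q}\frac{\omega|(\Sigma_{11}^{-1/2}U)_j|}{\gamma_j}=\mathcal O\Big(\min\Big\{1,\sqrt{\frac{t+\log p}k}\Big\}\Big).$$

This minimum times $\sqrt{k+t}$ is at most $C\sqrt{t+\log p}$. Substituting (17) and (18) into (16) proves the lemma. ∎

### 5.4 Proof of Theorem 2.2 and Corollary 2.3

Both bounds are trivial for bounded $N$, so assume $N\ge C$. Let first $\eta>0$. By Lemma 2.1, $P_n$ is the probability that

$$\widehat G=\big(\check\beta/\kappa-\beta_1^\star+\mu w,\ \ \|R\|_2h/m\big)$$

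lies in $\mathcal K(0)$, with strict inequalities for $j\le q$. Take $h$ independent of all the variables in Lemma 5.2, and put

$$G^*=\big(\Sigma_{11}^{-1/2}(\nu\Xi^*\mathbf e+\omega g),\ \omega h\big),\qquad x_0=\delta\sqrt{t+\log p}.$$

Lemma 5.2 and a Gaussian union bound for $h$ give $\max_j|\widehat G_j-G_j^*|/\gamma_j=\mathcal O(x_0)$. Up to $Ce^{-t}$, the probability $P_n$ therefore lies between $\mathbb P(G^*\in\mathcal K(-Cx_0))$ and $\mathbb P(G^*\in\mathcal K(Cx_0))$.

Each $\mathcal K(x)$ is convex. Given $(g,h)$, the values of $\Xi^*$ for which $G^*\in\mathcal K(x)$ thus form an interval. By (14), we may replace $\Xi^*$ with a standard normal variable at a cost of $C(e^{-t}+N^{-1/2})$.

The active block of $G^*$ then has law $\mathcal N(0,\omega^2\Sigma_{11}^{-1}+dd'/N)$. Note that

$$d=\mu w+(1-\kappa)(\beta_1^\star-\mu w).\tag{20}$$

With independent standard Gaussians $\tilde g\in\mathbb R^q$ and $\xi\in\mathbb R$, this block can be realized as

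$$\Big(\omega\Sigma_{11}^{-1/2}\tilde g+\frac{\mu\xi}{\sqrt N}w\Big)+\vartheta(\beta_1^\star-\mu w),\qquad\vartheta=\frac{(1-\kappa)\xi}{\sqrt N}=\mathcal O(\delta).$$

The first bracket is the active block of $G$. The $j$th active constraint of $\mathcal K(x)$ now reads

$$-s_jG_j\le(1+\vartheta)u_j+x\gamma_j.$$

Divide by $1+\vartheta$ and use $\max_j|G_j|/\gamma_j=\mathcal O(\sqrt{t+\log p})$. For $|x|\le Cx_0$, the constraint becomes $-s_jG_j\le u_j+\mathcal O(x_0)\gamma_j$, simultaneously in $j$. This proves (7) for $\eta>0$.

For $\eta=0$ and $q<n$, let $\eta\downarrow0$. All the deterministic quantities converge, and so do $\check\beta$ and $R$ almost surely. The boundary of the limiting event in Lemma 2.1 has probability zero. Hence (7) passes to the limit.

To obtain (6) we use Nazarov's inequality [14, 5]. If $\xi_1,\dots,\xi_l$ are jointly Gaussian, centered and of unit variance, then for all $b_i$ and all $x>0$,

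$$\mathbb P(\xi_i\le b_i+x\ \ \forall i)-\mathbb P(\xi_i\le b_i\ \ \forall i)\le x\big(\sqrt{2\log l}+2\big).$$

The set $\mathcal K(x)$ is defined by at most $2p$ linear inequalities. So (7) yields

$$|P_n-\Psi(0)|\le C\big(x_0\sqrt{\log p}+e^{-t}+N^{-1/2}\big)\le C(t\Delta+e^{-t}).$$

If $\Delta$ is below a small universal constant, take $t=\log(1/\Delta)$. Otherwise (6) is trivial.

Corollary 2.3(i) is immediate from (6). For (ii), take $t=\min(\log p,\sqrt N)$ in (7). Then $x=o(\sqrt{\log p})$, and $1-\Psi(-x)\le2p\,e^{-(M_\star-x)^2/2}\to0$. ∎

### 5.5 Proof of Theorem 2.4

We use a standard symmetrization. Let $G',G$ be centered Gaussian vectors with $\operatorname{Cov}G'\preceq\operatorname{Cov}G$, and let $\mathcal K$ be convex. Then

$$\mathbb P(G'\notin\mathcal K)\le2\,\mathbb P(G\notin\mathcal K).\tag{21}$$

Indeed, $G$ has the law of both $G'+G''$ and $G'-G''$ for an independent Gaussian $G''$. If both lie in $\mathcal K$, so does $G'$.

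Also, (20) gives

$$N\omega^2\ge\sigma^2+\mu^2s'w+2(1-\kappa)\mu\sum_{j\le q}u_j.\tag{22}$$

(i) If $\Psi(0)\le1/2$, the claim follows from (6). Otherwise all $u_j$ are positive. The Lasso with $n+q$ observations and penalty $2n\mu$ has effective sample size $n\ge N$ and effective penalty $\mu$. It therefore has the same set $\mathcal K(0)$. Its squared effective noise level is $(\sigma^2+\mu^2s'w)/n$, which is at most $\omega^2$ by (22). So its covariance (5) is dominated by that of gEN. Apply (21), and then (6) to both estimators, noting that $\Delta\log(2+1/\Delta)$ increases with $\Delta$.

(ii) By Corollary 2.3, $\Psi(0)\to1$. Since $\Psi(0)\le\Phi(M_\star)$, we have $M_\star\to\infty$.

The unit diagonal gives $(\Sigma_{11}^{-1})_{jj}\ge1$, so $u_j\ge M_\star\omega$ for all $j\le q$. The assumption on $\Sigma_{2|1}$ gives $\mu\ge c_0M_\star\omega$ for some fixed $c_0>0$. Put $K_n=c_0M_\star^2\to\infty$, and observe that

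$$0\le N-(n-q)=(1-\kappa^2)q\le2(1-\kappa)q.$$

For large $n$, (22) implies

$$0<\sigma^2+\mu^2s'w\le\omega^2\big[N-K_n(N-n+q)\big]\le\omega^2(n-q).$$

Hence $n-q\ge N(1-1/K_n)$, so $q<n$ and $n-q\sim N$. The Lasso with penalty $2(n-q)\mu$ has the same set $\mathcal K(0)$ and effective noise level at most $\omega$.

Replace its rank-one term $\mu^2ww'/(n-q)$ by $\mu^2ww'/N$. This rescales one scalar Gaussian by $1+o(1)$, so it changes probabilities by $o(1)$. Now (21) and (6) complete the proof. ∎

### 5.6 Proof of Theorem 2.5

Let the active predictors have variance 1 and common correlation $-1/q$. Let $\beta_1^\star=b\mathbf 1$, with $b>0$ and $b^2=2(1+\rho)(\log q)/n\to0$. Then

$$\Sigma_{11}^{-1}=\frac q{q+1}(I+\mathbf 1\mathbf 1'),\qquad w=q\mathbf 1,\qquad\mathbf 1'\Sigma_{11}\mathbf 1=1.$$

For $j>q$, define the $j$th predictor as $x_j=c_1(x_1-x_2)+\varsigma\zeta_j$. Here the $\zeta_j$ are independent standard normals, $\varsigma=1/(qn^2)$, and $c_1$ makes the variance 1. Thus $a=0$ and $\Sigma_{2|1}=\varsigma^2I$.

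For any sample size and tuning, the active block of $G$ has the representation

$$\frac{G_j}\omega=\sqrt{\frac q{q+1}}\,(g_j+g_0)+\frac{q\mu}{\omega\sqrt N}\,\xi,$$

with independent standard normals $g_0,\dots,g_q,\xi$. Uniformly over choices with $q\mu\le\omega\sqrt N$, we therefore have

$$\max_{j\le q}(-G_j)=\omega\sqrt{2\log q}\,\big(1+o_P(1)\big).\tag{23}$$

(i) Choose $\eta$ so large that $\kappa^2q\le1$, and choose $\lambda$ so that $\mu=b/(qn)$. Then $N\sim n$ and $d'\Sigma_{11}d\le b^2$, so $\omega^2\sim1/n$. Also $u_j=b(1-1/n)$. By (23), the active constraints hold with probability tending to one. For $j>q$, we have $\mu/\gamma_j=nb/\omega\gg\sqrt{\log p}$. Hence $\Psi(0)\to1$, and (6) applies.

(ii) For the Lasso with $n'$ observations and any penalty, $N=\lfloor(1-\rho)n\rfloor$ and $N\omega^2=1+q^2\mu^2$. Thus (23) applies, while

$$u_j/\omega\le b\sqrt N\le\sqrt{2(1-\rho^2)\log q}.$$

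So $\Psi(0)\to0$ uniformly in $\lambda$, and (6) applies again.

(iii) Suppose that a Lasso or Elastic Net solution $\bar\beta$ has the correct signs, and let $\bar R$ be its residual. Its optimality condition $X_1'\bar R=\frac\lambda2\mathbf 1+\eta\bar\beta_1$ shows that $X_1'\bar R$ has positive entries. Therefore $\bar R\ne0$ and

$$\|X_1'\bar R\|_2\le\mathbf 1'X_1'\bar R\le\|X_1\mathbf 1\|_2\,\|\bar R\|_2.$$

Since $X_1\mathbf 1\sim\mathcal N(0,I_n)$, its norm is below $2\sqrt n$ with probability tending to one.

On $\mathbf 1^\perp$, the matrix $X_1$ acts as $\sqrt{1+1/q}$ times a standard $n\times(q-1)$ Gaussian matrix. By (F3) and $q\ge16n$, with probability tending to one, $\|X_1'v\|_2\ge2\sqrt n\,\|v\|_2$ for all $v\in\mathbb R^n$. These two events do not depend on the tuning, and together they contradict the last display. ∎
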